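# A Short Proof of Negative Regret under Strong Leaders, with Profits for Prediction Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lu, Lin and Lin bound the regret of double lazy-update online mirror descent by $O\big(\sqrt{\sum_t\|\ell_t\|_2\|\ell_t-\ell_{t-1}\|_2}\big)-\delta K$ when its leaders have advantage $\delta$ and form $K$ periods. We give a short, self-contained proof of this theorem, with the same adaptive learning rates and an explicit constant. The term $-\delta K$ comes from one summation by parts. The square root comes from a one-step inequality that telescopes, because every loss vector is already bounded by $\sqrt2$ times that square root. The proof needs no induction on leader changes, no integral comparison, and no equivalence between mirror descent and Follow the Regularized Leader. We also correct, with a short proof, their second result on two alternating experts.

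## 1 Introduction

A prediction market maker posts prices, collects payments for securities, and pays out once the outcome is known. Its prices can be read as the decisions of an online learner, and its worst-case loss as that learner's regret [5, 1]. Under this reading, a negative regret bound is a guarantee of profit.

Chen, Lu, Lin and Lin [4] propose an optimistic lazy-update mirror descent algorithm for this purpose. Their main theorem [4, Theorem 3] says that the algorithm gains $\delta$ for each period of a *strong leader*, and pays only for the error of predicting each loss vector by the previous one. *Our aim is to prove this theorem by a direct calculation.*

### 1.1 Our Results

Theorem 2 below is [4, Theorem 3] with the constant $4(1+D)$, where $D$ is the diameter of the decision set. On the simplex this constant is less than 10. It depends on neither the size of the losses nor the range of the regularizer.

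As in [4], we compare each play with the next leader and use the stability of regularized minimizers. The proof in [4] has three further steps. We remove all three, and with each a gap.

1. **The equivalence with regularized leaders** [4, Lemma 1] holds for a constant learning rate, but not in general for a varying one. We do not use it, and we prove the bound for both of the algorithms that it identifies.
2. **The induction on leader changes** [4, Lemma 2] gains no $\delta$ in its base case. We replace it by a one-line identity and recover the missing $\delta$ at the first time step.
3. **The integral comparison** treats $\sum_t a_t/\sqrt{a_1+\dots+a_{t-1}}$ as $O(\sqrt{\sum_t a_t})$, which fails when $a_2\gg a_1$. We replace it by a telescoping sum.

The whole proof consists of the elementary facts (1)–(3), Lemma 1, and the few lines after Theorem 2. Section 4 treats the separate two-expert result [4, Theorem 7], which is false as printed. Section 5 gives an instance on which the main bound is negative.

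### 1.2 Related Work

We know of no earlier proof of the main theorem other than that of [4]. Optimistic updates are due to Chiang et al. [6] and Rakhlin and Sridharan [16]. Comparison with a learner who sees one step ahead is the be-the-leader method, as in Kalai and Vempala [12]. Flaspohler et al. [7] use a related comparison for optimistic algorithms. The stability inequality (1) is standard; see [6, Proposition 7].

Summation by parts was used by Huang, Lattimore, György and Szepesvári [11, Proposition 3.1] to express the regret of Follow the Leader exactly. They trace the identity to McMahan [13]. We use the same calculation, shifted by one step.

Telescoping square roots for adaptive rates goes back to Auer, Cesa-Bianchi and Gentile [2]. Orabona and Pál [15] use the diameter to handle a rate that lags behind the losses. Their argument splits into cases by the size of the current loss and leaves an additive term in $\max_t\|\ell_t\|$. We borrow the use of the diameter. Our addition is inequality (3), which makes that case split and the additive term unnecessary here.

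Follow the Regularized Leader with a fixed regularizer never has negative regret on linear losses [8], and lower bounds for varying regularizers appear in [9]. Section 4 adapts the Fixed Share analysis of Herbster and Warmuth [10], with the mixing rate $1/t$ studied in [3, 14].

## 2 Preliminaries

### 2.1 Market Making and Online Learning

All norms are Euclidean. The decision set $\mathcal K\subseteq\mathbb R^d$ is compact and convex, with diameter $D$. At time $t\in[T]$ the learner plays $\hat x_t\in\mathcal K$ and then sees $\ell_t\in\mathbb R^d$. Put $L_t=\ell_1+\dots+\ell_t$ and $L_0=0$, and let $x^*$ minimize $\langle L_T,\cdot\rangle$ over $\mathcal K$. Then

$$\mathrm{Regret}=\sum_{t=1}^T\langle\ell_t,\hat x_t\rangle-\langle L_T,x^*\rangle .$$

In a market, $\mathcal K$ is the convex hull of the payoff vectors, $\hat x_t$ is the price vector, and $p_t=-\ell_t$ is the bundle purchased. Following [4, footnote 2], each bundle is charged at the posted price. The worst-case profit is then $\sum_t\langle p_t,\hat x_t\rangle-\max_{x\in\mathcal K}\langle\sum_tp_t,x\rangle=-\mathrm{Regret}$.

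The regularizer $\mathcal R$ is continuous and, as in the proof in [4], 1-strongly convex on $\mathcal K$. Define

$$P(z)=\arg\min_{x\in\mathcal K}\ \langle z,x\rangle+\mathcal R(x).$$

We use two properties of this map:

$$\|P(z)-P(z')\|\le\|z-z'\|, \tag{1}$$

$$P(z+w)=P(z)\quad\text{if }P(z)\text{ minimizes }\langle w,\cdot\rangle\text{ over }\mathcal K. \tag{2}$$

For (1), let $u=P(z)$ and $v=P(z')$. Strong convexity gives $\langle z,v-u\rangle+\mathcal R(v)-\mathcal R(u)\ge\frac12\|u-v\|^2$. Adding the symmetric inequality gives $\langle z-z',v-u\rangle\ge\|u-v\|^2$, and Cauchy–Schwarz finishes. Property (2) holds because a common minimizer of two functions minimizes their sum.

### 2.2 Predictable Sequences

The learner predicts $\ell_t$ by $\ell_{t-1}$, where $\ell_0=0$. We measure the accumulated error by

$$s_t=\Big(\sum_{j=1}^t\|\ell_j\|\,\|\ell_j-\ell_{j-1}\|\Big)^{1/2},\qquad s_0=s_{-1}=0 .$$

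This quantity also controls the losses themselves:

$$\|\ell_t\|^2=\sum_{j=1}^t\big(\|\ell_j\|^2-\|\ell_{j-1}\|^2\big)=\sum_{j=1}^t\big(2\langle\ell_j,\ell_j-\ell_{j-1}\rangle-\|\ell_j-\ell_{j-1}\|^2\big)\le 2s_t^2. \tag{3}$$

## 3 Double Lazy-Update Online Mirror Descent with Predictable Sequences

The learning rates are those of [4, Theorem 3], namely $\eta_t=1/s_{t-1}$. When $s_{t-1}=0$, any positive value may be used. After seeing $\ell_t$, the algorithm computes a *leader* and its next play,

$$x_{t+1}=P(z_t),\qquad \hat x_{t+1}=P(z_t+\eta_t\ell_t),$$

where $z_t$ has one of two forms:

$$\text{(A)}\quad z_t=z_{t-1}+\eta_t\ell_t,\qquad\qquad\text{(B)}\quad z_t=\eta_tL_t .$$

The initial values $z_0\in\mathbb R^d$ and $\hat x_1\in\mathcal K$ are arbitrary.

Form (A) is [4, Algorithm 1] written in the variable $z_t=-\nabla\mathcal R(y_{t+1})$, since the Bregman projection of $y$ onto $\mathcal K$ is $P(-\nabla\mathcal R(y))$. Form (B) is the description of that algorithm in [4, Lemma 1]. They can differ when the rate varies, so we treat both.

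### 3.1 The Play As an Estimate of the Next Leader

**Lemma 1** *In form (A), and also in form (B) if $x_{t+1}$ minimizes $\langle L_t,\cdot\rangle$ over $\mathcal K$,*

$$\langle\ell_t,\hat x_t-x_{t+1}\rangle\le(2+\sqrt2D)(s_t-s_{t-2}).$$

*Proof.* We may assume $s_t>0$, since otherwise $\ell_t=0$ by (3). Let $r=\|\hat x_t-x_{t+1}\|$. We first show that

$$s_{t-2}\,r\le\|\ell_t-\ell_{t-1}\|+\sqrt2\,(s_{t-1}-s_{t-2}). \tag{4}$$

This is trivial if $s_{t-2}=0$, so let $\eta_{t-1}=1/s_{t-2}\ge\eta_t$. In form (A), facts (1) and (3) give

$$r\le\|\eta_t\ell_t-\eta_{t-1}\ell_{t-1}\|\le\eta_t\|\ell_t-\ell_{t-1}\|+(\eta_{t-1}-\eta_t)\sqrt2\,s_{t-1}.$$

In form (B), fact (2) gives $x_{t+1}=P(\eta_{t-1}L_t)$, so $r\le\eta_{t-1}\|\ell_t-\ell_{t-1}\|$ by (1). Multiplying either bound by $s_{t-2}$ yields (4).

Now add $(s_t-s_{t-2})\,r\le D(s_t-s_{t-2})$ to (4), and multiply by $\|\ell_t\|/s_t$, which is at most $\sqrt2$ by (3):

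$$\|\ell_t\|\,r\le\frac{s_t^2-s_{t-1}^2}{s_t}+2(s_{t-1}-s_{t-2})+\sqrt2D(s_t-s_{t-2}).$$

The first term on the right is at most $2(s_t-s_{t-1})$, and $\langle\ell_t,\hat x_t-x_{t+1}\rangle\le\|\ell_t\|\,r$. ∎

### 3.2 Condition: Strong Leaders

**Definition 1** *Let $\delta>0$. The leaders are $\delta$-strong if there is a set $V\subseteq\mathcal K$ of at least two points such that, for every $t\in[T]$, the leader $x_{t+1}$ lies in $V$, minimizes $\langle L_t,\cdot\rangle$ over $\mathcal K$, and satisfies*

$$\langle L_t,x-x_{t+1}\rangle\ge\delta\qquad\text{for all }x\in V\setminus\{x_{t+1}\}. \tag{5}$$

The condition of [4, Lemma 2] is (5) with $V$ the set of axis points. The other two clauses belong to the setting of [4, Section 3.2], where each leader minimizes the current cumulative loss and (5) is applied to the next leader.

When $\mathcal K$ is the convex hull of $V$, as for the simplex and its axis points, those two clauses follow from (5) alone. Indeed, if $x_{t+1}\notin V$, write it as a convex combination of points of $V$ and average (5) to get $0\ge\delta$. So $x_{t+1}\in V$, and by (5) it minimizes $\langle L_t,\cdot\rangle$ over $V$, hence over $\mathcal K$.

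A *period* is a maximal run of equal terms in $x_2,\dots,x_{T+1}$. Let $K$ be the number of periods. Thus $x_{t+2}\ne x_{t+1}$ for exactly $K-1$ indices $t\in[T-1]$.

### 3.3 Profit (Negative Regret) Bounds

**Theorem 2** ([4, Theorem 3]) *If the leaders are $\delta$-strong and form $K$ periods, then in either form of the algorithm*

$$\mathrm{Regret}\le4(1+D)\sqrt{\sum_{t=1}^T\|\ell_t\|\,\|\ell_t-\ell_{t-1}\|}\;-\;\delta K .$$

*Equivalently, the market maker's profit is at least*

$$\delta K-4(1+D)\sqrt{\sum_{t=1}^T\|p_t\|\,\|p_t-p_{t-1}\|}.$$

*Proof.* Write $\ell_t=L_t-L_{t-1}$, sum by parts, and apply Definition 1:

$$\sum_{t=1}^T\langle\ell_t,x_{t+1}\rangle=\langle L_T,x_{T+1}\rangle-\sum_{t=1}^{T-1}\langle L_t,x_{t+2}-x_{t+1}\rangle\le\langle L_T,x^*\rangle-\delta(K-1).$$

Add Lemma 1 for $t=1,\dots,T$. Since $\sum_t(s_t-s_{t-2})=s_T+s_{T-1}\le2s_T$,

$$\mathrm{Regret}\le(4+2\sqrt2D)\,s_T+\delta-\delta K .$$

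Finally, (5) at $t=1$ gives $\delta\le D\|\ell_1\|=Ds_1\le Ds_T$, and $2\sqrt2+1<4$. ∎

**Remark 1** For form (A), the proof uses minimality of the leader only at time $T$. The intermediate leaders need not minimize the unregularized loss.

**Remark 2** In [4], the symbol $x_{t+1}$ also denotes the fixed-rate leader $u_t=P(L_t/s_T)$. The theorem covers this reading of the hypothesis too. Suppose that the $u_t$ are $\delta$-strong, and take $\eta_1\ge1/s_1$. Then $\eta_t\ge1/s_T$ for all $t$, so (2) gives $u_t=P(\eta_tL_t)$. Hence the $u_t$ are the leaders of form (B).

On the simplex with its axis points, they are also the leaders of form (A). There we may take $z_0=0$, because [4] starts at the center and takes it to minimize $\mathcal R$. Inequality (3) is strict since $\ell_1\ne0$, so (1) gives $\|u_t-u_{t-1}\|<\sqrt2$. All the $u_t$ are therefore the same vertex $u$, and (2) gives

$$P\Big(\sum_{j\le t}\eta_j\ell_j\Big)=P\Big(\eta_tL_t+\sum_{j<t}(\eta_j-\eta_{j+1})L_j\Big)=u .$$

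This narrowest reading thus forces $K=1$, which is why Definition 1 allows general $\mathcal K$ and $V$.

## 4 Expert Setting: Modified Double Multiplicative Updates

This section is independent of Theorem 2. The second algorithm of [4] has two experts and a fixed rate $\eta>0$. It starts from $x_1=\hat x_1=(\frac12,\frac12)$ and updates three probability vectors:

$$\bar x_{t+1}^{(i)}\propto x_t^{(i)}e^{-\eta\ell_t^{(i)}},\qquad x_{t+1}^{(i)}=\Big(1-\frac1t\Big)\bar x_{t+1}^{(i)}+\frac1{2t},\qquad\hat x_{t+1}^{(i)}\propto x_{t+1}^{(i)}e^{-\eta\ell_t^{(i)}} .$$

### 4.1 Condition: Alternating Dominant Experts

At each step the *dominant* expert has loss $-1$ and the other has loss $0$. The dominant expert changes $K$ times, giving periods of lengths $T_1,\dots,T_{K+1}$. Let $N\le T/2$ be the number of steps at which the less successful expert is dominant.

The best expert earns $T-N$, so every algorithm has regret at least $-N$. The bound $-T/2+\sum_{i\le K}\log(T_i)/\eta$ of [4, Theorem 7] therefore fails for $K=1$, $T_1=1$ and $T\ge3$. Its proof assumes $N=T/2$. Even then the bound needs slack: for $K=1$ and $T_1=T_2=1$ it equals $-1$, while the uniform first play makes the regret at least $-\frac12$. We prove a corrected statement.

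### 4.2 Profit (Negative Regret) Bounds

**Proposition 3** *The regret is at most $-N+(K+1)\big(1+\ln(2T)/\eta\big)$. In particular, if $N=T/2$ and $\eta=1/\sqrt K$, the profit is at least $T/2-O(K^{3/2}\log T)$.*

*Proof.* Let $a_t$ and $b_t$ be the weights that $x_t$ and $\bar x_{t+1}$ give to the expert dominant at time $t$. The first update and convexity give

$$b_t/a_t=b_t+(1-b_t)e^\eta\ge e^{\eta(1-b_t)}.$$

If the same expert is dominant at time $t+1$, then $a_{t+1}\ge(1-\frac1{2t})b_t\ge\frac t{t+1}b_t$. Otherwise $a_{t+1}\ge\frac1{2t}\ge\frac{b_t}{2T}$. Hence

$$\exp\Big(\eta\sum_{t=1}^T(1-b_t)\Big)\le\frac{b_T}{a_1}\prod_{t=1}^{T-1}\frac{b_t}{a_{t+1}}\le2\cdot T\cdot(2T)^K .$$

Except at the first step of each period, $\ell_t=\ell_{t-1}$, so $\hat x_t=\bar x_{t+1}$ and the learner earns $b_t$. Its total reward is thus at least $T-(K+1)-(K+1)\ln(2T)/\eta$. Subtract this from $T-N$. ∎

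For $N=T/2$ and constant $K$, the regime treated in [4], this is the profit bound stated there up to a constant factor in the logarithmic term.

## 5 A Worked Example

We check that Theorem 2 can give arbitrarily negative regret with bounded losses. Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal K$ be the disc of radius $\frac12$ about the origin, and let $\mathcal R(x)=\frac12\|x\|^2$. For $n\ge6$ put

$$\omega=e^{2\pi i/n},\qquad h=|\omega-1|\le1,\qquad T=\lfloor h^{-3}\rfloor,\qquad L_t=\omega^t\quad(t\in[T]).$$

Then $\|\ell_1\|=1$, $\|\ell_t\|=h$ for $t\ge2$, and $\|\ell_t-\ell_{t-1}\|=h^2$ for $t\ge3$. So $s_T^2\le1+h(1+h)+Th^3\le4$.

Run form (B) with $\eta_1=1$. Every rate is at least $\frac12$, so $x_{t+1}=-\omega^t/2$, which minimizes $\langle L_t,\cdot\rangle$ over the disc. With $V=\{-\omega^j/2:0\le j<n\}$, the leaders are $\delta$-strong for $\delta=\frac12(1-\cos\frac{2\pi}n)=h^2/4$, and $K=T$. Theorem 2 gives

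$$\mathrm{Regret}\le16-\frac{Th^2}4\le16-\frac{T}{4(T+1)^{2/3}} .$$

## 6 Conclusions and Future Work

The main theorem of [4] follows from summation by parts and one telescoping inequality. The adaptive rate causes little extra work because $s_t$ bounds the current loss as well as the accumulated error.

Remark 2 shows that the strong-leader condition is restrictive on the simplex. It would be useful to find natural conditions on Arrow–Debreu trades that make $\sum_t\langle L_t,x_{t+2}-x_{t+1}\rangle$ large while prices move gradually.

## References

[1] J. Abernethy, Y. Chen, and J. W. Vaughan. Efficient market making via convex optimization, and a connection to online learning. *ACM Transactions on Economics and Computation*, 2013.

[2] P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 64(1), 2002.

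[3] N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz. Mirror descent meets fixed share (and feels no regret). arXiv:1202.3323, 2012.

[4] P.-A. Chen, C.-J. Lu, C.-C. Lin, and Y.-Q. Lin. When and how to have negative regrets for online learners? Profits for prediction market makers as an example. COMSOC workshop paper, https://tzin.bgu.ac.il/~omerlev/comsoc/papers/paper43.pdf.

[5] Y. Chen and J. W. Vaughan. A new understanding of prediction markets via no-regret learning. In *Proc. 11th ACM Conference on Electronic Commerce*, 2010.

[6] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. In *Proc. Conference on Learning Theory*, 2012.

[7] G. Flaspohler, F. Orabona, J. Cohen, S. Mouatadid, M. Oprescu, P. Orenstein, and L. Mackey. Online learning with optimism and delay. arXiv:2106.06885, 2021.

[8] E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 103(1), 2016.

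[9] C. Guzmán, N. A. Mehta, and A. Mortazavi. Best-case lower bounds in online learning. arXiv:2106.12688, 2021.

[10] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2), 1998.

[11] R. Huang, T. Lattimore, A. György, and C. Szepesvári. Following the leader and fast rates in linear prediction: curved constraint sets and other regularities. arXiv:1702.03040, 2017.

[12] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

[13] H. B. McMahan. A unified view of regularized dual averaging and mirror descent with implicit updates. arXiv:1009.3240, 2010.

[14] J. Mourtada and O.-A. Maillard. Efficient tracking of a growing number of experts. arXiv:1708.09811, 2017.

[15] F. Orabona and D. Pál. Scale-free online learning. arXiv:1601.01974, 2016.

[16] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *Proc. Conference on Learning Theory*, 2013.
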